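# Hamiltonian Learning from One Sample Out of Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard model of Hamiltonian learning, the learner receives many independent copies of an exact Gibbs state. A cold many-body system may never reach that state, and there may be only one specimen of it. Recent algorithms dispense with equilibrium, but they consume many copies. We give a polynomial-time quantum algorithm that needs neither equilibrium nor repetition. Given one copy of an arbitrary $n$-qubit state and a $k$-dimensional convex family of lattice Hamiltonians, it recovers the coefficient vector with mean squared error $O(k+\mathcal E)$, where $\mathcal E$ measures the failure of detailed balance in the input. The bound holds at every fixed positive temperature and is minimax optimal. For the standard models of a heat bath, $\mathcal E$ is at most a constant times the entropy production rate. Hence the couplings of a translation-invariant system can be learned to error $O(n^{-1/2}+T^{-1/2})$ from one specimen that has thermalized for a random time at most $T$, whatever its initial state and mixing time. The algorithm runs projected gradient descent on a single state, using weak measurements whose total disturbance does not grow with the volume.

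## 1 Introduction

Hamiltonian learning is the quantum counterpart of learning a graphical model. One is given local Pauli strings $P_1,\dots,P_m$ on $n$ qubits and wants the coefficients of $H_\lambda=\sum_a\lambda_aP_a$. The usual formulation makes two assumptions:

- *Equilibrium:* the system is in the Gibbs state $\rho_\lambda=e^{-\beta H_\lambda}/\operatorname{tr}e^{-\beta H_\lambda}$.
- *Repetition:* the learner receives $\ell$ independent copies of it.

Under these assumptions the problem is well understood. On lattices, at any fixed temperature, each coefficient can be found efficiently to error $\ell^{-1/2}$ up to logarithmic factors [CAN25].

Both assumptions are doubtful at low temperature. A glass, or a magnet caught in the wrong phase, can stay far from its Gibbs state for longer than any experiment, and its state depends on its history. This has led to a theory of metastable quantum states [BCV25] and to algorithms that learn from many copies of them [WYC26, Yan26]. We ask whether both assumptions can be dropped together:

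> Can a Hamiltonian be learned efficiently from a single specimen that is not in equilibrium, and how accurately?

We answer this question for lattice systems, with matching upper and lower bounds.

### 1.1 Modeling Departure from Equilibrium

One specimen cannot reveal $m$ unrelated numbers, so the learner is given a convex set $\Theta$ of candidate coefficient vectors, of dimension $k$. Translation invariance gives $k=O(1)$. Couplings that are linear in $k$ known covariates are another example. We allow any $k\le m$.

Put $b=\beta/4$ and $\tau^\theta_z(X)=e^{izH_\theta}Xe^{-izH_\theta}$. Let $\varphi_s$ be the centered Gaussian density of variance $s^2$, extended to $\mathbb C$. For a single-qubit Pauli operator $A$, define
$$A_s^\theta(z)=\int_{\mathbb R}\varphi_s(t-z)\,\tau_t^\theta(A)\,dt=\tau^\theta_z\big(A^\theta_s(0)\big),\qquad A^\theta(z)=A^\theta_\beta(z).\tag{1}$$
We study two models.

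- In *learning from an arbitrary state*, nothing is assumed about the input $\sigma$. The error is expressed through its *imbalance*
$$\mathcal E_\lambda(\sigma)=\sum_A\int_{\mathbb R}g(t)\,\big\|A^\lambda(t+2ib)\,\sigma^{1/2}-\sigma^{1/2}A^\lambda(t)\big\|_F^2\,dt,\qquad g(z)=\operatorname{sech}(2\pi z/\beta),\tag{2}$$
where $A$ ranges over the $3n$ single-qubit Paulis.
  - Interpretation: each summand compares the amplitude of a local transition with that of its reverse, and vanishes for $\sigma=\rho_\lambda$. This is a version of the approximate detailed balance functional of [BCV25]. Its classical analogue is the Dirichlet form of $\sqrt{\sigma/\rho_\lambda}$ under single-site dynamics.
- In *learning from a thermalizing system*, the specimen starts in an arbitrary state and is coupled to an unknown heat bath at inverse temperature $\beta$.
  - Interpretation: a bath enforces local balance long before it brings global equilibrium. Our class of baths includes the Gibbs samplers of [CKG23].

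Our main results are Theorems 3.1 and 4.1. The first gives a polynomial-time algorithm that, from **one copy** of $\sigma$, outputs $\hat\lambda$ with
$$\mathbb E\|\hat\lambda-\lambda\|_2^2\le C\big(k+\mathcal E_\lambda(\sigma)\big)\qquad\text{for all }\lambda\in\Theta .$$
This error is summed over all $m$ coefficients, and both terms are necessary. The algorithm also tolerates corrupted qubits and a misspecified family. The second theorem bounds the error by $O(k+n/T)$ after thermalization for a random time at most $T$. Thus time $n/k$ already makes the specimen as useful as an exact Gibbs state, however slowly the system mixes.

**Proof Overview:** For a candidate $\theta$ and a direction $u$ we construct an observable $F(\theta,u)$ that serves as a directional derivative. All gradients must be measured on the same specimen, and each measurement changes it. We therefore prove a variance bound and a monotonicity bound for $F$ that hold in *every* state, with errors controlled by the imbalance. On a purification of the input, the imbalance is the expectation of a fixed quasi-local operator. A weak measurement changes this expectation only through a double commutator, and the whole descent adds just $O(k)$ to it. One complex-analytic identity gives both the monotonicity of $F$ and the bound on imbalance by entropy production.

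**Other Related Work:** Learning from many Gibbs copies was developed in [AAKS21, HKT22, BLMT24, CAN25]; see [Cvx26, Spn26] for recent sharp results. Rouzé and Stilck França [RS21] learn local observables from few copies, assuming a transportation inequality.

The closest works are those of Wang, Ye and Chen [WYC26], Bergamaschi [Ber26] and Yang [Yan26]. The first connects approximate detailed balance to learning. The second introduces the test of whether a state is stationary under a candidate's Gibbs sampler. The third runs stochastic gradient descent with that test, for both Gibbs and metastable states. Our observable $F$ is a stationarity test of this kind, and a noncommutative relative of the interaction screening gradient [VMLC16]. These algorithms use a number of copies that grows with the accuracy. To our knowledge, none gives a guarantee from one non-equilibrium specimen.

Lemmas 2.4 and 4.2 are variants of the relations between entropy production, Fisher information and detailed balance in [BCV25]. We prove the forms we need. Parent Hamiltonians of purified Gibbs states appear in [CKG23], and the gentleness of coarse collective measurements in [Pou05].

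Classically, one-sample estimation of Ising models rests on a variance bound for the pseudolikelihood score together with a curvature bound [Cha07, DDP19, DDDK21]. Lemmas 3.3 and 3.6 play these two roles here. Classical metastable distributions are studied in [LMRRW24] and learned from many samples in [JLMV24].

## 2 Preliminaries

The qubits are the vertices of a graph with distance $d$ and balls $B(x,r)$. We write $\mathcal P_x$ for the three Paulis on qubit $x$, and $H_u=\sum_au_aP_a$ for $u\in\mathbb R^m$. Unmarked norms are Euclidean norms of vectors and operator norms of operators. We put $\operatorname{Re}X=(X+X^\dagger)/2$. Inner products are conjugate-linear in the first argument.

Our conditions are collected in Table 1. They cover every finite-range interaction on $\mathbb Z^D$, after joining the qubits that are within range. Constants $c,C>0$ depend only on $\beta,\kappa,D$ and may change between lines.

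| Object | Condition |
|---|---|
| Graph | every ball $B(x,r)$ has at most $\kappa(1+r)^D$ qubits |
| $P_1,\dots,P_m$ | known, distinct, non-identity Pauli strings, with supports of diameter at most $1$ |
| $\beta$ | any known positive constant |
| $\Theta$ | a closed convex subset of $[-1,1]^m$ of affine dimension $k\ge1$, with polynomial-time Euclidean projection |

*Table 1: Conditions for Theorems 3.1 and 4.1.*

Let $\mathbb U$ be the span of $\Theta-\Theta$, with orthonormal basis $u_1,\dots,u_k$. Its *coherence* is $\mu=\max\{\|u\|_\infty:u\in\mathbb U,\ \|u\|=1\}$.

### 2.1 Some Known Lemmas

**Lemma 2.1** (Lieb–Robinson bound; see [NSY19]). *Let $\theta\in[-1,1]^m$ and let $X$ be supported in $B(x,r)$. For all real $t$ and integers $j\ge0$, the operator $\tau^\theta_t(X)$ is within $C(1+r)^De^{C|t|-j}\|X\|$ of an operator supported in $B(x,r+j)$.*

Let $\tau_t=e^{it\partial}$ be a strongly continuous automorphism group of a unital C\*-algebra $\mathfrak A$. A state $\omega$ is a *KMS state* if $\omega(X\tau_{i\beta}(Y))=\omega(YX)$ for all $X,Y$ in some norm-dense, $\tau$-invariant \*-algebra of entire elements.

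**Lemma 2.2** ([BR97, Section 5.3.1]). *A KMS state is $\tau$-invariant. In its GNS representation, with cyclic vector $\Omega$, define the self-adjoint operator $L$ by $e^{itL}X\Omega=\tau_t(X)\Omega$. Then $\mathfrak A\Omega$ lies in the domain of $e^{-2bL}$, and for all $X,Y\in\mathfrak A$,*
$$\langle e^{-2bL}X\Omega,\ e^{-2bL}Y\Omega\rangle=\omega(YX^\dagger).\tag{3}$$

We use two consequences. First, by the spectral theorem, the maps $X\mapsto e^{-\zeta L}X\Omega$ are contractions for $0\le\operatorname{Re}\zeta\le2b$. They are strongly continuous in $\zeta$ on this strip and holomorphic inside it. Second, the left ideal $\{X:X\Omega=0\}$ is closed under adjoints by (3), so it is a two-sided ideal.

### 2.2 Quasi-Local Operators

Put $w(x,a)=(1+d(x,\operatorname{supp}P_a))^{-D-2}$ and $|u|_x=\sum_aw(x,a)|u_a|$. Each qubit meets $O(1)$ terms, so $m=O(n)$. The matrix $w$ has bounded row and column sums, and hence bounded operator norm. Together with the triangle inequality for $d$, this gives
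$$\sum_x|u|_x^2\le C\|u\|^2,\qquad |u|_x\le C\|u\|_\infty,\qquad |u|_y\le(1+d(x,y))^{D+2}|u|_x.\tag{4}$$

Let $\|X\|_{x,p}$ be the infimum of $\sum_{r\ge0}(1+r)^p\|X_r\|$ over decompositions $X=\sum_rX_r$ with $X_r$ supported in $B(x,r)$. We write $X=O_x(\alpha)$ if $\|X\|_{x,p}\le C_p\alpha$ for every $p$. When $X$ depends on a real time $t$, we allow $C_p$ to grow polynomially in $|t|$. Integration against an exponentially decaying weight removes this growth.

**Lemma 2.3.** *Let $X=O_x(\alpha)$, $\theta,\lambda\in[-1,1]^m$ and $A\in\mathcal P_x$.*

1. *$X^\dagger=O_x(\alpha)$. If $X'=O_x(\alpha')$, then $XX'=O_x(\alpha\alpha')$.*
2. *If $Y=\sum_yY_y$ with $Y_y=O_y(|u|_y)$, then $[Y,X]=O_x(\alpha|u|_x)$. This applies to $Y=H_u$.*
3. *$\tau_t^\theta(X)=O_x(\alpha)$, and $\tau_t^\theta(A)-\tau_t^\lambda(A)=O_x(|\theta-\lambda|_x)$.*
4. *For $|\operatorname{Im}z|\le2b$, with $t=\operatorname{Re}z$, we have $A^\theta(z)=O_x(1)$ and $A^\theta(z)-A^\lambda(z)=O_x(|\theta-\lambda|_x)$.*

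*Proof.* Part 1 follows by multiplying decompositions.

For part 2, the pieces $Y_{y,r'}$ and $X_r$ commute unless $d(x,y)\le r+r'$. In that case their commutator is supported in $B(x,r+2r')$. For any $p'$ we can arrange $\|Y_{y,r'}\|\le C_{p'}(1+r')^{-p'}|u|_y$. By (4) and the growth condition,
$$\|[Y,X]\|_{x,p}\le C_{p,p'}|u|_x\sum_{r,r'}(1+r+r')^{p+2D+2}(1+r')^{-p'}\|X_r\|.$$
Now take $p'=p+2D+4$.

For part 3, telescope the approximations of Lemma 2.1, starting from $j=\lceil C|t|\rceil$. This gives $\|\tau_t^\theta(X_r)\|_{x,p}\le C_p(1+r)^D(1+r+|t|)^p\|X_r\|$, which proves the first claim. The second follows from part 2 and the identity
$$\tau_t^\theta(A)-\tau_t^\lambda(A)=i\int_0^t\tau^\lambda_{t-t'}\big([H_{\theta-\lambda},\tau^\theta_{t'}(A)]\big)\,dt'.$$

Part 4 follows from part 3, because $|\varphi_s(t'-z)|=e^{(\operatorname{Im}z)^2/2s^2}\varphi_s(t'-\operatorname{Re}z)$. ∎

### 2.3 An Area Formula

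Let $\mathbb S$ be the strip $|\operatorname{Im}z|\le b$.

**Lemma 2.4.** *Let $\omega$ be a KMS state. Let $E,W:\mathbb C\to\mathfrak A$ be entire and polynomially bounded on $|\operatorname{Im}z|\le2b$. Suppose that $E(z)$ lies in the domain of $\partial$ and*
$$E'=i\,\partial E+iW,\qquad E(z)^\dagger=E(\bar z),\qquad W(z)^\dagger=-W(\bar z).$$
*Put $\Phi(z)=e^{-(b+iz)L}E(z)\Omega$ for $z\in\mathbb S$. Then $\Phi'(z)=ie^{-(b+iz)L}W(z)\Omega$. Moreover, if $G(z)=\operatorname{sech}(\alpha z)$ with $0<\alpha<2\pi/\beta$, then $\operatorname{Re}G>0$ on $\mathbb S$ and*
$$\operatorname{Re}\int_{\mathbb R}G(t)\,\omega\big(W(t)E(t+2ib)\big)\,dt=\iint_{\mathbb S}\operatorname{Re}G(z)\,\|\Phi'(z)\|^2.\tag{5}$$

*Proof.* The formula for $\Phi'$ follows from $LE\Omega=(\partial E)\Omega$. Both $\Phi$ and $\Phi'$ are holomorphic inside $\mathbb S$, and continuous and polynomially bounded on $\mathbb S$. We have $\operatorname{Re}G>0$ because $\alpha b<\pi/2$.

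By a contour shift, the left side of (5) is $\operatorname{Re}I$, where
$$I=\int G(t-ib)\,\psi(t)\,dt,\qquad \psi(t)=\omega\big(W(t-ib)E(t+ib)\big).$$
At $z=t-ib$, equation (3) gives $\langle\Phi,\Phi'\rangle=i\psi(t)$. At $z=t+ib$, we have $\langle\Phi,\Phi'\rangle=i\,\omega(E(t-ib)W(t+ib))=-i\overline{\psi(t)}$. So the counterclockwise integral of $G\langle\Phi,\Phi'\rangle\,dz$ around $\mathbb S$ is $iI+i\bar I$.

The $\bar z$-derivative of $G\langle\Phi,\Phi'\rangle$ is $G\|\Phi'\|^2$. By Stokes' theorem, the same integral equals $2i\iint G\|\Phi'\|^2$. Divide by $2i$ and take real parts. ∎

## 3 Learning from an Arbitrary State

### 3.1 Our Model

The learner holds one $n$-qubit system and may measure it adaptively. It has no access to the unknown Hamiltonian's dynamics.

**Theorem 3.1** (Learning from one arbitrary sample). *Under the conditions of Table 1, there is a quantum algorithm that makes $O(k\log(2n))$ measurements of a single system, runs in time $\operatorname{poly}(n)$, and outputs $\hat\lambda\in\Theta$ with the following guarantee. Let $\sigma$ be any state, and let the input be $\sigma$ after an arbitrary channel has acted on at most $q$ qubits. Then, for every $\lambda\in[-1,1]^m$,*
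$$\mathbb E\|\hat\lambda-\lambda\|^2\le C\Big(k+\mathcal E_\lambda(\sigma)+\operatorname{dist}(\lambda,\Theta)^2+\min\{q,\mu^2q^2\}\Big).$$
*The algorithm is not told $q$ or the imbalance.*

The first two terms are necessary on every graph, as soon as $\Theta$ is wide enough.

**Proposition 3.2** (Optimality). *Suppose that $\Theta$ contains a $k$-dimensional cube of half-side $r\sqrt{m/k}$. For every $\mathcal E_0\ge0$ and every one-copy estimator,*
$$\sup\big\{\mathbb E_\sigma\|\hat\lambda-\lambda\|^2:\ \lambda\in\Theta,\ \mathcal E_\lambda(\sigma)\le\mathcal E_0\big\}\ge c_r\big(k+\min\{\mathcal E_0,m\}\big),$$
*where $c_r>0$ depends only on $r,\beta,\kappa,D$.*

The squared error of our estimator never exceeds $4m$, so the two bounds match for all $\mathcal E_0$.

**Remark (Scope).** We use polynomial growth of the graph, so expanders are not covered. The measurements are collective across the specimen. One step of the proof uses compactness, so the dependence of $C$ and of the step size on $\beta,\kappa,D$ is not explicit.

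**Example instantiations of Theorem 3.1.**

- For a translation-invariant family on a torus, $k=O(1)$, each coupling is repeated $\Theta(n)$ times, and $\mu=O(n^{-1/2})$. For $\lambda\in\Theta$, the couplings have root mean square error $O\big(\sqrt{(1+\mathcal E_\lambda(\sigma))/n}+q/n\big)$.
- Given $\ell$ specimens in possibly different states $\sigma_1,\dots,\sigma_\ell$, apply the theorem to the disjoint union of the graphs, with tied coefficients. Imbalance is additive over tensor products. For $\lambda\in\Theta$, the mean squared error is therefore at most $C\big(k+\sum_j\mathcal E_\lambda(\sigma_j)\big)/\ell$.

### 3.2 Technical Overview

Fix $\lambda\in\Theta$; we remove this restriction in Section 3.6. For the analysis only, purify the specimen by a unit vector $\Psi$ on three registers: the specimen, a mirror copy of its qubits, and an environment. Write $\langle X\rangle=\langle\Psi,X\Psi\rangle$.

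An operator $X$ acts on the specimen, and $\tilde X$ denotes $X^{\mathsf T}$ acting on the mirror. A vector on the first two registers can be viewed as a matrix, and then $\tilde X$ is right multiplication by $X$. In this sense $\sigma^{1/2}$ purifies $\sigma$. We treat each qubit and its mirror as one site. Parts 1 and 2 of Lemma 2.3 remain valid, since they use only supports.

Put $\Gamma(X)=\tau^\lambda_{2ib}(X)-\tilde X$, and define the *local imbalance* $\varepsilon_x$ by
$$Q_x=\sum_{A\in\mathcal P_x}\int g(t)\,\Gamma(A^\lambda(t))^\dagger\,\Gamma(A^\lambda(t))\,dt,\qquad\varepsilon_x(\Psi)=\langle Q_x\rangle^{1/2}.\tag{6}$$
Then $Q_x=O_x(1)$ and $\mathcal E_\lambda(\sigma)=\sum_x\varepsilon_x(\sigma^{1/2})^2$. For a set $S$ of sites, let
$$\mathcal N_S(\Psi)=\Big(\sum_{x\notin S}\varepsilon_x^2\Big)^{1/2}+\mu\sum_{x\in S}\varepsilon_x.$$
The set $S$ is needed only for the term $\mu^2q^2$, and may be taken empty on a first reading.

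Section 3.3 defines the estimator. Section 3.4 bounds the noise of one step and the imbalance it creates. Section 3.5 shows that the mean step points toward $\lambda$, up to an error governed by $\mathcal N_S$.

### 3.3 The Estimator

From now on $G(z)=\operatorname{sech}(4z/\beta)$. Since $\pi<4<2\pi$, Lemma 2.4 applies to $G$, and $G^2/g$ decays exponentially on $\mathbb R$. Define
$$F(\theta,u)=\sum_A\operatorname{Re}\int_{\mathbb R}G(t)\,[H_u,A^\theta(t)]\,A^\theta(t+2ib)\,dt.\tag{7}$$
This observable is linear in $u$ and does not involve $\lambda$.

A *measurement of $F$ with noise $\nu$* has Kraus operators $(2\pi\nu)^{-1/4}e^{-(o-F)^2/4\nu}$, indexed by the outcome $o\in\mathbb R$. The outcome has mean $\langle F\rangle$ and second moment $\|F\Psi\|^2+\nu$.

> **Algorithm 1: Projected gradient descent on one specimen**
>
> Let $\eta\in(0,1)$ be a small constant and $N=\lceil k\eta^{-2}\ln(4m)\rceil$. Start at any $\theta_0\in\Theta$.
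>
> For $j=0,\dots,N-1$:
> 1. Choose $i\in\{1,\dots,k\}$ uniformly.
> 2. Measure $F(\theta_j,u_i)$ with noise $\nu_j=\exp\big(\eta^2(N-1-j)/2k\big)$, obtaining $o_j$.
> 3. Let $\theta_{j+1}$ be the projection of $\theta_j-\eta\,o_ju_i$ onto $\Theta$.
>
> Return $\hat\lambda=\theta_N$.

For $\theta\in\Theta$, write $v=\theta-\lambda$ and $V=H_v$. We decompose
$$F(\theta,u)=\operatorname{Re}M(u)+K(u),\qquad M=\sum_AM_A,\quad K=\sum_AK_A,\tag{8}$$
where
$$M_A(u)=\int G(t)\,[H_u,A^\theta(t)]\,\Gamma(A^\lambda(t))\,dt,$$
$$K_A(u)=\operatorname{Re}\int G(t)\,[H_u,A^\theta(t)]\,\big(A^\theta(t+2ib)-A^\lambda(t+2ib)\big)\,dt.$$
To check (8), note that $[H_u,A^\theta(t)]$ is anti-Hermitian and commutes with the Hermitian operator $\widetilde{A^\lambda(t)}$. Their product has zero real part.

For $A\in\mathcal P_x$, Lemma 2.3 gives
$$M_A(u)=O_x(|u|_x),\qquad\|M_A(u)\Psi\|\le C|u|_x\,\varepsilon_x,\qquad\|K_A(u)\|\le C|u|_x|v|_x.\tag{9}$$
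The middle bound also uses Cauchy–Schwarz in $t$ and the decay of $G^2/g$.

### 3.4 Variance and Disturbance Bounds

**Lemma 3.3** (Variance bound). *For all $\theta\in\Theta$, unit vectors $\Psi$ and sets $S$,*
$$\sum_{i=1}^k\|F(\theta,u_i)\Psi\|^2\le C\big(k+\|v\|^2+\mathcal N_S(\Psi)^2\big).$$

*Proof.* By (9) and Lemma 2.3(2), $\|[M(u),M(u)^\dagger]\|\le C\sum_x|u|_x^2\le C\|u\|^2$. Hence $\|M(u)^\dagger\Psi\|^2\le\|M(u)\Psi\|^2+C\|u\|^2$, and (8) yields
$$\|F(\theta,u_i)\Psi\|^2\le2\|M(u_i)\Psi\|^2+2\|K(u_i)\Psi\|^2+C.$$
It remains to bound the Hilbert–Schmidt norms, on $\mathbb U$, of the real-linear maps $u\mapsto K(u)\Psi$ and $u\mapsto M(u)\Psi$. Such a norm can only grow when $\mathbb U$ is replaced by $\mathbb R^m$, whose standard basis we denote by $e_a$.

By (9) and the boundedness of $w$,
$$\sum_a\|K(e_a)\Psi\|^2\le C\sum_a\Big(\sum_xw(x,a)|v|_x\Big)^2\le C\|v\|^2.$$
The same computation shows that the terms of $M$ at sites outside $S$ together have squared Hilbert–Schmidt norm at most $C\sum_{x\notin S}\varepsilon_x^2$.

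Finally, each coordinate functional has norm at most $\mu$ on $\mathbb U$. So for $A\in\mathcal P_x$, the map $u\mapsto M_A(u)\Psi$ has Hilbert–Schmidt norm at most $\mu\sum_a\|M_A(e_a)\Psi\|\le C\mu\varepsilon_x$ on $\mathbb U$. Sum this over $x\in S$ and use the triangle inequality. ∎

**Lemma 3.4** (Disturbance bound). *On average over its outcome, a measurement of $F(\theta,u)$ with noise $\nu$ increases $\varepsilon_x^2$ by at most $C|u|_x^2/\nu$.*

*Proof.* The averaged measurement multiplies the matrix element between eigenvalues $f,f'$ of $F$ by $e^{-(f-f')^2/8\nu}$. It therefore maps $Q_x$ to $\mathbb E\,e^{i\zeta F}Q_xe^{-i\zeta F}$, where $\zeta$ is a centered Gaussian of variance $1/(4\nu)$. In the Taylor expansion in $\zeta$, the linear term has mean zero. The remainder has mean of norm at most $\|[F,[F,Q_x]]\|/(8\nu)$. Two applications of Lemma 2.3(2) bound the double commutator by $C|u|_x^2$. ∎

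### 3.5 Strong Monotonicity

Call $\Psi$ *$R$-balanced at $x$* if $\sum_{y\in B(x,R)}\varepsilon_y(\Psi)^2\le1/R$. This condition becomes stronger as $R$ grows.

**Lemma 3.5** (Local curvature). *For every $\delta>0$ there is an integer $R=R(\delta)$, depending only on $\delta,\beta,\kappa,D$, with the following property. If $\Psi$ is $R$-balanced at $x$ and $A\in\mathcal P_x$, then:*

- *(a) $\langle K_A(v)\rangle\ge-\delta|v|_x^2$;*
- *(b) if $\|[V,A]\|\ge\delta|v|_x$, then $\langle K_A(v)\rangle\ge|v|_x^2/R$.*

*Proof.* Suppose that there is a counterexample for every $R$. Each has its own graph, terms, $\lambda,\theta,\Psi,x$ and $A$, and we usually suppress the index $R$. By (9), each has $|v|_x>0$. We pass to a limit, show that the limit is an exact KMS state, and apply Lemma 2.4.

*Step 1: the limit.* Consider the bounded operator sequences $(X_R)$ for which $X_R$ is supported in $B(x_R,r)$, for some $r$ independent of $R$. Let $\mathfrak A$ be their closure in the supremum norm. This is a unital C\*-algebra, and it contains every sequence that is $O_x(1)$.

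By Lemma 2.3, the dynamics $\tau_t^\lambda$ act termwise as an automorphism group $\tau_t$ of $\mathfrak A$. Every $O_x(1)$ sequence $X$ lies in the domain of the generator, with $\partial X=[H_\lambda,X]$. In particular, $\tau$ is strongly continuous. Fix a free ultrafilter $\mathcal U$ and define the state
$$\omega(X)=\lim_{\mathcal U}\,\langle\Psi_R,X_R\Psi_R\rangle.$$

*Step 2: $\omega$ is a KMS state.* Call a sequence $P$ *elementary* if each $P_R$ is the identity or a single-qubit Pauli, at bounded distance from $x_R$. Let $\mathfrak B$ be the algebra generated by the bounded scalar sequences and by the sequences $P^\lambda(z)$, with $P$ elementary and $z\in\mathbb C$. It is a \*-algebra of entire elements, invariant under every $\tau_z$.

The algebra $\mathfrak B$ is dense. Indeed, by Wiener's theorem the translates of $\varphi_\beta$ span a dense subspace of $L^1(\mathbb R)$. So the closure of $\mathfrak B$ contains $\int f(t)\tau_t(P)\,dt$ for every $f\in L^1$, and hence contains $P$. Elementary and scalar sequences generate $\mathfrak A$, by expansion in Pauli strings.

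We claim that $\|\Gamma(Y_R)\Psi_R\|\to0$ for all $Y\in\mathfrak B$. This is trivial for scalars. For elementary $P$ and arbitrary unit vectors $\Xi_R$, consider the entire functions
$$z\mapsto\langle\Xi_R,\Gamma(P^\lambda_R(z))\Psi_R\rangle.$$
They are locally uniformly bounded, by (1). They tend to zero in $L^2(\mathbb R,g\,dt)$, because $\Psi_R$ is $R$-balanced. By Montel's theorem and the identity theorem, they tend to zero at every $z$. This proves the claim for the generators. It extends to products because
$$\Gamma(XY)=\tau_{2ib}(X)\,\Gamma(Y)+\tilde Y\,\Gamma(X).$$

Now let $X\in\mathfrak A$ and $Y\in\mathfrak B$. Applying the claim to $Y$ and to $Y^\dagger$ gives
$$\omega(X\tau_{2ib}(Y))=\lim_{\mathcal U}\langle\Psi,X\tilde Y\Psi\rangle=\lim_{\mathcal U}\langle\widetilde{Y^\dagger}\Psi,X\Psi\rangle=\omega(\tau_{-2ib}(Y)X).$$
Replacing $Y$ by $\tau_{2ib}(Y)$ gives the KMS condition.

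*Step 3: positivity.* Define
$$E(z)=\frac{A^\theta(z)-A^\lambda(z)}{|v|_x},\qquad W(z)=\frac{[V,A^\theta(z)]}{|v|_x},\qquad W_0(t)=\frac{[V,\tau_t^\theta(A)]}{|v|_x}.$$
By Lemma 2.3, the sequences $W_0(t)$ and $(\tau^\theta_t(A)-\tau^\lambda_t(A))/|v|_x$ are $O_x(1)$, and so are their time derivatives. They are thus continuous, polynomially bounded functions from $\mathbb R$ to $\mathfrak A$. Their Gaussian convolutions $W$ and $E$ are entire and polynomially bounded on horizontal strips.

Differentiating (1) gives $E'=i\,\partial E+iW$, and the adjoint conditions of Lemma 2.4 are immediate. Therefore
$$\lim_{\mathcal U}\frac{\langle K_A(v)\rangle}{|v|_x^2}=\iint_{\mathbb S}\operatorname{Re}G\,\|\Phi'\|^2\ge0.$$
It follows that (a) holds for $\mathcal U$-most $R$. So (b) fails for $\mathcal U$-most $R$. The limit above is then zero, while $\lim_{\mathcal U}\|W_0(0)_R\|\ge\delta$.

*Step 4: the equality case.* Since $\operatorname{Re}G>0$, we get $\Phi'\equiv0$. The operator $e^{-(b+it)L}$ is injective, so $W(t)\Omega=0$ for all real $t$.

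Thus the Gaussian convolution of the continuous, polynomially bounded function $t\mapsto W_0(t)\Omega$ vanishes. Take Fourier transforms of its scalar components, as tempered distributions. The transform of a Gaussian has no zeros, so the function itself vanishes. In particular $W_0(0)$ lies in the two-sided ideal $\{X:X\Omega=0\}$.

The operator $W_0(0)_R$ is supported in $B(x_R,1)$, which has at most $n_0=\lfloor\kappa2^D\rfloor$ qubits. List the Pauli strings on this ball with equal multiplicities, so that the list has length $4^{n_0}$. Average the conjugates of $W_0(0)^\dagger W_0(0)$ by these strings. The result lies in the ideal. It is the scalar sequence of normalized traces, whose terms are at least $2^{-n_0}\|W_0(0)_R\|^2$. Applying $\omega$ gives $0\ge2^{-n_0}\delta^2$, a contradiction. ∎

**Lemma 3.6** (Strong monotonicity). *For all $\theta\in\Theta$, unit vectors $\Psi$ and sets $S$,*
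$$\langle F(\theta,v)\rangle\ge c\|v\|^2-C\,\mathcal N_S(\Psi)^2.$$

*Proof.* Every $P_a$ anticommutes with at least two single-qubit Paulis. By orthogonality of Pauli strings,
$$\sum_A\|[V,A]\|^2\ge\sum_A2^{-n}\|[V,A]\|_F^2\ge8\|v\|^2.$$
Using (4), choose a constant $\delta_1$ with $3\delta_1^2\sum_x|v|_x^2\le4\|v\|^2$. Call $A\in\mathcal P_x$ *informative* if $\|[V,A]\|\ge\delta_1|v|_x$. The informative operators contribute at least $4\|v\|^2$ to the left side above. Since $\|[V,A]\|\le2|v|_x$, the sum of $|v|_x^2$ over informative $A$ is at least $\|v\|^2$.

Let $R_1=R(\delta_1)$. Choose a constant $\delta_2$ with $3\delta_2\sum_x|v|_x^2\le\|v\|^2/(2R_1)$, and let $R=\max\{R_1,R(\delta_2)\}$. For every $x$ and $A\in\mathcal P_x$,
$$\langle K_A(v)\rangle\ge\Big(\frac{\mathbf 1\{A\text{ informative}\}}{R_1}-\delta_2\Big)|v|_x^2-C|v|_x\sum_{y\in B(x,R)}\varepsilon_y.$$
If $\Psi$ is $R$-balanced at $x$, this follows from Lemma 3.5. Otherwise the last sum exceeds $R^{-1/2}$, and it follows from (9) and $|v|_x\le C$.

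Sum over $A$, using $|v|_x\le C|v|_y$ for $y\in B(x,R)$. Then add $\operatorname{Re}\langle M(v)\rangle$, which is bounded by (9). We obtain
$$\langle F(\theta,v)\rangle\ge\frac{\|v\|^2}{2R_1}-C\sum_x|v|_x\varepsilon_x.$$
By (4) and $\|v\|_\infty\le\mu\|v\|$, the last sum is at most $C\|v\|\,\mathcal N_S(\Psi)$. Young's inequality finishes the proof. ∎

### 3.6 Completing the Proof

**Proof of Theorem 3.1.** First let $\lambda\in\Theta$. Suppose that the input has a purification $\Psi_0$ with $\varepsilon_x(\Psi_0)\le f_x+f'_x$, where $f_x,f'_x\ge0$. We show that
$$\mathbb E\|\theta_N-\lambda\|^2\le C\mathcal B,\qquad\text{where }\ \mathcal B=k+\sum_xf_x^2+\mu^2\Big(\sum_xf'_x\Big)^2.\tag{10}$$

Let $\Psi_j$ be the normalized vector after $j$ measurements. We have $\sum_j1/\nu_j\le4k/\eta^2$. Apply Lemma 3.4 conditionally at each step and average over $i$. For all $j$, this gives
$$\mathbb E\,\varepsilon_x(\Psi_j)^2\le(f_x+f'_x)^2+h_x,\qquad h_x=C\eta^{-2}\sum_{i=1}^k|u_i|_x^2.$$
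By (4), $\sum_xh_x\le C\eta^{-2}k$.

Let $S=\{x:f_x'^2>f_x^2+h_x\}$, a deterministic set. The bound on $\mathbb E\,\varepsilon_x(\Psi_j)^2$ is at most $4f_x'^2$ on $S$, and at most $4(f_x^2+h_x)$ off $S$. Minkowski's inequality then gives $\mathbb E\,\mathcal N_S(\Psi_j)^2\le C\eta^{-2}\mathcal B$.

Put $v_j=\theta_j-\lambda\in\mathbb U$. Projection does not increase the distance to $\lambda$, and $F$ is linear in its second argument. So, conditionally on the first $j$ steps,
$$\mathbb E_j\|v_{j+1}\|^2\le\|v_j\|^2-\frac{2\eta}k\langle\Psi_j,F(\theta_j,v_j)\Psi_j\rangle+\frac{\eta^2}k\sum_i\|F(\theta_j,u_i)\Psi_j\|^2+\eta^2\nu_j.$$
Insert Lemmas 3.3 and 3.6, whose constants do not depend on $\eta$. Fixing $\eta$ to be a sufficiently small constant, we get
$$\mathbb E\|v_{j+1}\|^2\le\Big(1-\frac{\eta^2}k\Big)\mathbb E\|v_j\|^2+\frac{C\mathcal B}k+\nu_j.\tag{11}$$
Iterating from $\|v_0\|^2\le4m$ yields
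$$\mathbb E\|v_N\|^2\le1+\sum_{l\ge0}e^{-\eta^2l/k}\Big(\frac{C\mathcal B}k+e^{\eta^2l/2k}\Big)\le C\mathcal B,$$
which is (10).

Now let $\lambda\in[-1,1]^m$ be arbitrary, and let $\lambda'$ be its projection onto $\Theta$. We mark the reference parameter by a superscript. By Lemma 2.3(4), the operators $\Gamma^{\lambda'}(A^{\lambda'}(t))$ and $\Gamma^\lambda(A^\lambda(t))$ differ by $O_x(|\lambda-\lambda'|_x)$. Hence, for every $\Psi$,
$$\varepsilon_x^{\lambda'}(\Psi)\le\varepsilon_x^\lambda(\Psi)+C|\lambda-\lambda'|_x.\tag{12}$$

Dilate the corrupting channel to a unitary $U$ acting on the environment and on a set $\Lambda_0$ of at most $q$ qubits. Take $\Psi_0=U(\sigma^{1/2}\otimes|0\rangle)$. For $A\in\mathcal P_x$, the pieces of $\Gamma^\lambda(A^\lambda(t))$ of radius less than $d(x,\Lambda_0)$ commute with $U$. Therefore
$$\varepsilon_x^{\lambda'}(\Psi_0)\le\varepsilon_x^\lambda(\sigma^{1/2})+C|\lambda-\lambda'|_x+C(1+d(x,\Lambda_0))^{-D-2}.$$
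The sum of the last term over $x$ is at most $Cq$, and so is the sum of its squares.

Apply (10) to $\lambda'$, placing the first two terms in $f_x$. Placing the last term in $f_x$ costs $Cq$, and placing it in $f'_x$ costs $C\mu^2q^2$. The error bound follows from (4) and the triangle inequality. The running time is established in Section 5. ∎

### 3.7 The Lower Bound

**Proof of Proposition 3.2.** By (12), $\mathcal E_{\lambda'}(\rho_\lambda)\le C\|\lambda-\lambda'\|^2$. The cube has diameter $2r\sqrt m$, so it contains points $\lambda,\lambda'$ at squared distance $\min\{\mathcal E_0/C,4r^2m\}$. The input $\rho_\lambda$ is admissible for both. For one of them, the mean squared error is at least a quarter of this squared distance.

For the term $k$, take Gibbs inputs. Use centered orthonormal coordinates $\vartheta_i\in[-h,h]$ on the cube, where $h=r\sqrt{m/k}$. Give them the prior $p(\vartheta)=\prod_ih^{-1}\cos^2(\pi\vartheta_i/2h)$, whose Fisher information is $\pi^2/h^2$ in each coordinate.

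Let $Z(\vartheta)$ be the partition function. The relative entropy between two Gibbs states is the Bregman divergence of $\log Z$. By data processing, the Fisher information $I_i$ about $\vartheta_i$ of any measurement is at most $\partial^2\log Z/\partial\vartheta_i^2$. Since $\|\nabla\log Z\|\le\beta\sqrt m$, integration by parts gives
$$\sum_i\mathbb E_pI_i\le-\mathbb E_p\langle\nabla\log p,\nabla\log Z\rangle\le\frac{\pi\sqrt k}h\,\beta\sqrt m=\frac{\pi\beta k}r.$$
The van Trees inequality [GL95] states that $\mathbb E(\hat\vartheta_i-\vartheta_i)^2\ge(\mathbb E_pI_i+\pi^2/h^2)^{-1}$. Sum over $i$, and use Cauchy–Schwarz and $k\le m$. The Bayes risk is at least $k/(\pi\beta/r+\pi^2/r^2)$. ∎

## 4 Learning from a Thermalizing System

### 4.1 Our Model

Fix $\lambda\in\Theta$. For a single-qubit Pauli $A$, a width $s$ and a real offset $t_0$, take the jump operator $J=A^\lambda_s(t_0+ib)$. Define a Lindbladian, in the Heisenberg picture, by
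$$\mathcal L^\dagger_{A,s,t_0}(X)=J^\dagger XJ-\tfrac12\{J^\dagger J,X\}-\tfrac12\big[\tanh(b\operatorname{ad}_{H_\lambda})(J^\dagger J),\,X\big].$$
This is the detailed-balanced generator of [CKG23, DLL25], and it fixes $\rho_\lambda$. A *bath of strength $\gamma>0$* is a generator of the form
$$\mathcal L=\mathcal L_0+\int\sum_A\mathcal L_{A,s,t_0}\,d\mathfrak m(s,t_0).$$
Here $\mathfrak m$ is a measure of mass $\gamma$ on $(0,\beta/\sqrt2]\times[-\beta,\beta]$. The term $\mathcal L_0$ is any Lindbladian that fixes $\rho_\lambda$, for example $-i[H_\lambda,\cdot]$. The learner knows neither $\mathfrak m$ nor $\mathcal L_0$.

**Remark (Standard samplers).** For the Gaussian sampler of [CKG23], with energy resolution $1/\beta$, the coefficient of a pair of Bohr frequencies $\xi,\xi'$ is proportional to
$$\exp\Big(-b(\xi+\xi')-\tfrac{s^2}2(\xi^2+\xi'^2)-\tfrac{\beta^2-2s^2}8(\xi-\xi')^2\Big)$$
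for some $s\le\beta/\sqrt2$. So that sampler is a Gaussian mixture over $t_0$ of the generators above. The Metropolis sampler of [CKG23] is a positive mixture of Gaussian samplers. Both are baths of constant strength, with the remaining mixture components placed in $\mathcal L_0$.

The *entropy production* of a full-rank state is $\operatorname{EP}(\sigma)=-\operatorname{tr}[\mathcal L(\sigma)(\log\sigma-\log\rho_\lambda)]$. It is the rate at which the relative entropy to $\rho_\lambda$ decreases.

**Theorem 4.1** (Learning without mixing). *Assume the conditions of Table 1, and let $\mathcal L$ be a bath of strength $\gamma$. From one copy of its input, Algorithm 1 achieves the following bounds.*

1. *For every full-rank input $\sigma$,* $\ \mathbb E\|\hat\lambda-\lambda\|^2\le C\big(k+\operatorname{EP}(\sigma)/\gamma\big)$.
2. *If the input is $\epsilon$-metastable, meaning that $\|\mathcal L(\sigma)\|_1\le\epsilon$, then* $\ \mathbb E\|\hat\lambda-\lambda\|^2\le C(k+n\epsilon/\gamma)$.
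3. *If the input is $e^{t\mathcal L}(\sigma_0)$, with $\sigma_0$ arbitrary and $t$ uniform on $[0,T]$, then* $\ \mathbb E\|\hat\lambda-\lambda\|^2\le C\big(k+n/(\gamma T)\big)$.

For a translation-invariant family, part 3 gives each coupling to error $O(n^{-1/2}+(\gamma T)^{-1/2})$. The waiting time needed for a given accuracy does not grow with the size of the specimen. We do not claim that the dependence on $T$ is optimal.

### 4.2 Entropy Production Controls Imbalance

**Lemma 4.2.** *For every full-rank $\sigma$, we have $\operatorname{EP}(\sigma)\ge c\gamma\,\mathcal E_\lambda(\sigma)$.*

*Proof.* Entropy production is linear in the generator, and the contribution of $\mathcal L_0$ is nonnegative [Spo78]. So it suffices to show that the contribution $\operatorname{EP}_A$ of one generator $\mathcal L_{A,s,t_0}$ is at least $c$ times the $A$-term of (2). Write $E(z)=A_s^\lambda(t_0+z)$.

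*Step 1: the generator in the time domain.* For Hermitian $X$, we claim that
$$\operatorname{Re}\int g(t)\,[X,E(t)]\,E(t+2ib)\,dt=-2b\,\mathcal L^\dagger_{A,s,t_0}(X).\tag{13}$$
Expand $E(z)=\sum_\xi e^{i\xi z}E_\xi$ in Bohr frequencies, and use $\int g(t)e^{i\xi t}dt=2b/\cosh(b\xi)$. On the left side of (13), the coefficient of $E_\xi XE_{\xi'}$ is
$$-\frac{b\,(e^{-2b\xi'}+e^{2b\xi})}{\cosh b(\xi+\xi')}=-2b\,e^{b(\xi-\xi')}.$$
The coefficients of $XE_\xi E_{\xi'}$ and $E_\xi E_{\xi'}X$ are $b\,e^{b(\xi-\xi')}\big(1\mp\tanh b(\xi+\xi')\big)$, respectively. These agree with the right side, since $J=\sum_\xi e^{-b\xi}E_\xi$ and $J^\dagger=\sum_\xi e^{b\xi}E_\xi$.

*Step 2: the area formula.* The state $\sigma$ is the Gibbs state of $\hat H=-\beta^{-1}\log\sigma$. It is therefore a KMS state on the matrix algebra, for the dynamics of $\hat H$. Its GNS space consists of matrices with the Frobenius norm, with $\Omega=\sigma^{1/2}$ and $L=\operatorname{ad}_{\hat H}$. Lemma 2.4 applies to $E$ and $W=[H_\lambda-\hat H,E]$.

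Up to a multiple of the identity, $\log\sigma-\log\rho_\lambda=\beta(H_\lambda-\hat H)$. So (13) gives
$$\operatorname{EP}_A=2\operatorname{Re}\int g(t)\operatorname{tr}\big[\sigma W(t)E(t+2ib)\big]dt\ \ge\ 2\iint_{\mathbb S}\operatorname{Re}g\,\|\Phi'\|_F^2.\tag{14}$$
For the inequality, let $\alpha\uparrow2\pi/\beta$ in (5). Use dominated convergence on the left side of (5) and Fatou's lemma on the right.

The boundary values of $\Phi$ are $\Phi(t+ib)=e^{-itL}\big(E(t+ib)\sigma^{1/2}\big)$ and $\Phi(t-ib)=e^{-itL}\big(\sigma^{1/2}E(t-ib)\big)$. Hence
$$\|\Phi(t+ib)-\Phi(t-ib)\|_F=\big\|\Gamma(E(t-ib))\,\sigma^{1/2}\big\|_F.\tag{15}$$

*Step 3: from the interior to the boundary.* The map $\zeta=\tanh(\pi z/\beta)$ takes the interior of $\mathbb S$ conformally onto the unit disc, and
$$\operatorname{Re}g(z)=\operatorname{Re}\frac{1-\zeta^2}{1+\zeta^2}\ge\frac{1-|\zeta|^2}2.$$
On both boundary lines, $|d\zeta|=(2\pi/\beta)g(t)\,dt$. The function $\Phi$ is bounded on $\mathbb S$. Write it as $\sum_{j\ge0}\Phi_j\zeta^j$. Conformal invariance and Parseval's identity give
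$$\iint_{\mathbb S}\operatorname{Re}g\,\|\Phi'\|_F^2\ge\frac\pi2\sum_{j\ge1}\frac j{j+1}\|\Phi_j\|_F^2\ge\frac18\oint\|\Phi-\Phi_0\|_F^2\,|d\zeta|\ge\frac\pi{8\beta}\int g(t)\,\|\Phi(t+ib)-\Phi(t-ib)\|_F^2\,dt.$$
Combine this with (14), (15) and $g(t-t_0)\ge e^{-2\pi}g(t)$. We obtain
$$\operatorname{EP}_A\ge c\int g(t)\,\big\|\Gamma(A_s^\lambda(t-ib))\,\sigma^{1/2}\big\|_F^2\,dt.\tag{16}$$

*Step 4: changing the filter.* Let $s'=\sqrt{\beta^2-s^2}$, which lies in $[\beta/\sqrt2,\beta]$. Then
$$A^\lambda(t)=\int\varphi_{s'}(t'-t-ib)\,A_s^\lambda(t'-ib)\,dt'.$$
We have $|\varphi_{s'}(t'-t-ib)|\le C\varphi_{s'}(t'-t)$ and $g*\varphi_{s'}\le Cg$. By linearity of $\Gamma$ and Jensen's inequality, the $A$-term of (2) is at most $C$ times the integral in (16). ∎

### 4.3 Completing the Proof

**Proof of Theorem 4.1.** Part 1 follows from Theorem 3.1 and Lemma 4.2.

The mean squared error is a nonnegative affine function of the input state. So its value at $\sigma$ is at most twice its value at $\sigma'=(\sigma+\rho_\lambda)/2$. Since $\rho_\lambda\succeq e^{-Cn}I$, the state $\sigma'$ has full rank and $\|\log\sigma'-\log\rho_\lambda\|\le Cn$.

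For part 2, we have $\mathcal L(\sigma')=\mathcal L(\sigma)/2$, and hence $\operatorname{EP}(\sigma')\le Cn\epsilon$. Apply part 1.

For part 3, let $\sigma'_t=e^{t\mathcal L}(\sigma_0')=(e^{t\mathcal L}(\sigma_0)+\rho_\lambda)/2$. Then $\int_0^T\operatorname{EP}(\sigma'_t)\,dt$ is the total decrease of the relative entropy to $\rho_\lambda$. This is at most the initial relative entropy, which is at most $Cn$. Average part 1 over $t$. ∎

## 5 Running Time of Projected Gradient Descent

Algorithm 1 takes $N=O(k\log(2n))$ steps, and $1\le\nu_j\le C\sqrt m$. It remains to implement each measurement.

**The observable.** By (1) and (7), $F(\theta,u_i)$ is an integral of products of the unitaries $P_a$, $\tau_t^\theta(A)$ and $\tau_{t'}^\theta(A)$. The weights are explicit, have total mass $O(n\sqrt m)$, and decay exponentially in $|t|+|t'|$. Truncate at times $O(\log n)$ and take Riemann sums. To any inverse-polynomial accuracy, this writes $F$ as a linear combination of polynomially many efficiently implementable unitaries. Only the known Hamiltonian $H_\theta$ is simulated. Block-encoding and Hamiltonian simulation [GSLW19] then implement controlled $e^{-ipF}$, for $|p|\le\operatorname{poly}(n)$, to inverse-polynomial accuracy in polynomial time.

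**The measurement.** Prepare a Gaussian superposition of momenta $p$ on a grid of polynomial size. Apply controlled $e^{-ipF}$, take the Fourier transform of the grid register, and measure that register. By Poisson summation, this realizes the Gaussian Kraus operators on an outcome grid of any inverse-polynomial spacing $\Delta$, up to normalization and negligible error. Rounding the outcome to this grid moves each Gaussian wavefunction by $O(\Delta)$ in $L^2$. So the circuit can be made inverse-polynomially close, in diamond norm, to the ideal measurement followed by rounding.

**Accumulated error.** Rounding the outcomes and iterates to inverse-polynomial precision adds at most $1$ to the right side of (11), which is absorbed by $\nu_j$. Choose the diamond-norm error of each step to be at most $1/(4mN)$. The output distribution then changes by at most $1/(4m)$ in total variation, and the mean squared error by at most $1$. This completes the proof of Theorem 3.1.
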